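# Sharp Regularity Limits for Monotone Rosenblatt Transforms in Cascade Sensitivity Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cascade sensitivity measures pass a stress from one risk factor to the others through an inverse Rosenblatt transform. For discontinuous loss models, the formulas of Pesenti, Millossovich and Tsanakas assume that this transform is both differentiable and monotone in the stressed factor. We determine how far these requirements are compatible when the risk factors have a smooth positive density on a cube. If the $d$ unstressed factors are stochastically increasing in the stressed one with a margin $\gamma>0$, we construct a smooth monotone transform. The least achievable $C^k$ norm of the velocity field on an inner cube is, in the worst case, of exact order $\gamma^{-(k-1)/2}$ for $d=2$ and $\gamma^{-k/2}$ for every $d\ge3$. At margin zero the assumption can fail. We give a smooth stochastically increasing model of three factors with no monotone inverse Rosenblatt transform that is differentiable on the closed cube. In a model of four factors, no monotone transform has a continuous velocity field.

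**Keywords:** Sensitivity analysis, cascade sensitivity, Rosenblatt transform, stochastic order, monotone coupling.

## 1. Introduction

Differential sensitivity measures rank the inputs of a model by the derivative of an output risk measure along a stress (Hong 2009, Tsanakas and Millossovich 2016). When inputs are dependent, a stress on one of them should also move the others. The cascade sensitivity of Pesenti et al. (2021) achieves this by writing all inputs as a function of the stressed input and of independent noise, that is, by an inverse Rosenblatt transform.

Pesenti et al. (2024), henceforth PMT, extend cascade sensitivities to losses with default indicators. Their cascade formulas for Value-at-Risk and Expected Shortfall all rest on their Assumption 3: the transform is differentiable, and each threshold variable responds to the stress in one fixed direction. This is a condition on a representation of the risk factors, and a distribution has many representations. It is therefore not apparent which models the formulas cover.

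A necessary condition is that, up to changes of sign, the threshold variables are stochastically increasing in the stressed factor. By Strassen (1965) and Kamae and Krengel (1978), this condition yields a monotone representation. Smooth positive densities also have smooth representations (Moser 1965; see Jost et al. 2015). One might thus hope to replace Assumption 3 by smoothness and stochastic monotonicity of the distribution.

We show that this is impossible, and we quantify the obstruction exactly. For smooth positive densities on a cube, stochastic monotonicity with a positive margin does give a smooth monotone transform. We find the worst-case rate at which the interior derivatives of its velocity field must grow as the margin vanishes, in every dimension and for every order of derivative. At margin zero, Assumption 3 can fail with three risk factors, the smallest number possible. In this sense Strassen's theorem has no smooth version.

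The closest earlier work concerns existence and size of monotone transports. Gabrielli and Minelli (2019) express stochastic order on countable sets through nonnegative flows, using a potential in the planar case. Ferreira Pinto (2023, 2024) proves directed Poincaré and transport inequalities on the cube. Our bound on the *size* of the velocity is dual to the first of these inequalities, and uses the sorting argument of Goldreich et al. (2000) and Dodis et al. (1999). Our planar construction adapts regularisation by convex envelopes (Kirchheim and Kristensen 2001, Fathi and Zavidovique 2010), and is an analogue of the $C^{1,1}$ subsolution theorem of Bernard (2007) for a constraint without strict convexity. To our knowledge, the sharp derivative bounds and the counterexamples are new.

Section 2 sets up the problem. Section 3 states the matching upper and lower bounds, and Section 4 treats margin zero. Proofs are in Appendix A.

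## 2. Monotone Transforms of Risk Factors

### 2.1. Risk Factor Model

Let $T$ be the stressed factor, normalised to be uniform on $[0,1]$, and let $Y\in Q:=[0,1]^d$ collect the other factors. A *model* is a density $p\in C^\infty([0,1]\times Q)$ of $(T,Y)$ that is strictly positive. Thus $p(t,\cdot)$ is the density of $Y$ given $T=t$. Vectors are ordered coordinatewise.

**Definition 1 (Monotone Transform).** A *transform* consists of a random element $V$ of a space $\mathcal V$, independent of $T$, and a measurable map $\Psi:[0,1]\times\mathcal V\to Q$ such that $Y_t:=\Psi(t,V)$ has density $p(t,\cdot)$ for every $t$. It is *monotone* if all paths $t\mapsto\Psi(t,v)$ are nondecreasing. If these paths are also absolutely continuous, its *velocity field* is
$$b(t,y):=\mathbb E\big[\partial_t\Psi(T,V)\,\big|\,T=t,\ \Psi(T,V)=y\big].$$

In the inverse Rosenblatt transforms of PMT, $V$ is uniform on $Q$ and $\Psi$ need not be triangular. By the chain rule, for smooth $\varphi$ and $s<t$,
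$$\int_Q\varphi\,\big(p(t,\cdot)-p(s,\cdot)\big)=\int_s^t\!\!\int_Q\nabla\varphi\cdot b\,p. \tag{1}$$

The velocity field is the part of the transform that the cascade formulas use. For instance, let $L=\sum_jg_j(T)\mathbf 1_{\{Y_j\le\delta_j\}}$ have $\alpha$-quantile $q_\alpha$, and let an increasing stress on $T$ have derivative $\mathfrak K$. For a monotone transform, Theorem 4 of PMT gives the contribution of $Y_j$ to the sensitivity of Expected Shortfall as
$$\frac{f_j(\delta_j)}{1-\alpha}\,\mathbb E\Big[\mathfrak K(T)\,\partial_t\Psi^{(j)}(T,V)\big((L-g_j(T)-q_\alpha)_+-(L-q_\alpha)_+\big)\,\Big|\,Y_j=\delta_j\Big],$$
where $f_j$ is the density of $Y_j$. Conditioning on $(T,Y)$ replaces $\partial_t\Psi^{(j)}$ by $b_j(T,Y)$.

### 2.2. Monotonicity Margin

**Definition 2 (Margin).** A model has *margin* $\gamma\ge0$ if
$$\frac{\partial}{\partial t}\,\mathbb P(Y\in U\mid T=t)\ \ge\ \gamma\,|U|\,(1-|U|)$$
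for all $t$ and all Borel upper sets $U\subseteq Q$, where $|U|$ denotes volume. A model with margin $0$ is *stochastically increasing*.

Write $h\succeq0$ if $\int\varphi h\ge0$ for all bounded nondecreasing Borel functions $\varphi$. Equivalently, $\int h=0$ and $\int_Uh\ge0$ for all upper sets $U$. The function $h_*(y):=\sum_j(2y_j-1)$ satisfies, for every upper set,
$$|U|(1-|U|)\ \le\ \int_Uh_*\ \le\ 2d\,|U|(1-|U|). \tag{2}$$
The first bound is the Efron–Stein inequality for $\mathbf 1_U$, since $\int_\tau^1(2s-1)\,ds=\tau(1-\tau)$. The second follows from $|h_*|\le d$ and $\int h_*=0$. Hence, if $p$ is stochastically increasing, then $p+\gamma th_*$ is a model with margin $\gamma$ for all small $\gamma$.

To connect with PMT, take $Y$ as the threshold variables and apply the Wang stress $\kappa_\varepsilon(t)=\Phi(\Phi^{-1}(t)+\varepsilon)$, with $\Phi$ the standard normal distribution function. Their Assumption 3 asks for a differentiable $\Psi$ such that each $\Psi^{(j)}(\kappa_\varepsilon(T),V)-\Psi^{(j)}(T,V)$ has a fixed sign, almost surely, for all small $\varepsilon>0$. By continuity, each coordinate of $\Psi$ is then monotone in $t$. In a stochastically increasing model, a nonincreasing coordinate has nondecreasing mean and so does not depend on $t$. For such models, Assumption 3 therefore asks for a *differentiable monotone transform with $V$ uniform on $Q$*.

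## 3. Sharp Regularity under a Positive Margin

Let $K:=[\tfrac1{10},\tfrac9{10}]^{1+d}$. We set $\|b\|_{C^k(K)}=\infty$ if $b$ has no $C^k$ version on $K$. For integers $k\ge1$ define
$$e(1,k):=0,\qquad e(2,k):=\frac{k-1}2,\qquad e(d,k):=\frac k2\quad(d\ge3).$$

**Theorem 1 (Upper Bound).** *Every model with margin $\gamma\in(0,1]$ has a monotone transform $\Psi\in C^\infty([0,1]\times Q)$, with $V$ uniform on $Q$, such that each $\Psi(t,\cdot)$ is a diffeomorphism of $Q$ and, for all $k\ge1$,*
$$\|b\|_{C^k(K)}\le C\,\gamma^{-e(d,k)}.$$
*The constant $C$ depends only on $d$, $k$ and upper bounds for $\|p\|_{C^{k+2}}$ and $1/\min p$.*

A positive margin is thus a condition on the distribution alone that implies Assumption 3. The next result shows that no other transform improves the exponent, even if it is not invertible or uses additional randomness.

**Theorem 2 (Lower Bound).** *Let $d\ge2$ and $k\ge1$. There are $c,\gamma_0>0$ and models $p^\gamma$ with margin $\gamma\in(0,\gamma_0]$ such that:*

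*i) $p^\gamma\ge\frac12$, and $\sup_\gamma\|p^\gamma\|_{C^l}<\infty$ for every $l$;*

*ii) every monotone transform of $p^\gamma$ with absolutely continuous paths satisfies*
$$\|b\|_{C^k(K)}\ge c\,\gamma^{-e(d,k)}.$$

By i), the standard construction by successive conditional quantiles has derivatives bounded uniformly in $\gamma$. The growth in ii) is therefore caused by monotonicity.

The mechanism is that a monotone path cannot enter an upper set whose probability stays constant. In three dimensions, two such sets can force all mass crossing a plane to pass through a rectangle with sides of order $\sigma$. A uniformly smooth model can nevertheless require mass of order $\sigma^2$ to cross. The velocity is then of order one in the rectangle and zero outside it. A margin $\gamma$ lets only mass of order $\gamma$ avoid the rectangle, so the effect persists down to $\sigma\asymp\sqrt\gamma$.

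## 4. Counterexamples at Margin Zero

The size of the velocity remains bounded as the margin vanishes.

**Corollary 1 (Lipschitz Transform).** *Every stochastically increasing model has a monotone transform, with $\mathcal V$ a compact metric space and $\Psi$ continuous, whose coordinates are Lipschitz in $t$ with constant $\|\partial_tp\|_\infty/\min p$.*

Differentiability can be lost, as a polynomial example already indicates.

**Example 1.** Let $d=2$ and $p(t,y,z)=1-\frac t4(3y^2-8yz+3z^2)$. The Lipschitz field
$$J=\tfrac14\big(y(z-y)_+(3z-y),\ z(y-z)_+(3y-z)\big)\ge0$$
is tangent to the boundary and solves $\partial_tp+\operatorname{div}J=0$. So $p$ is stochastically increasing. Since $J\cdot\nabla\max(y,z)=0$ almost everywhere, the mean of $\max(Y_t)$ is constant.

Suppose that $\Psi$ is a monotone transform with $V$ uniform on $Q$ and each $\Psi(t,\cdot)$ a diffeomorphism of $Q$. Then $S=\Psi(1,\cdot)\circ\Psi(0,\cdot)^{-1}$ satisfies $S\ge\mathrm{id}$ and preserves $\max(y,z)$. Hence $S_1=y$ on $\{y\ge z\}$ and $S_2=z$ on $\{z\ge y\}$. On the diagonal, $S$ and its Jacobian matrix are therefore the identity. This contradicts $p(1,y,y)=1+y^2/2\ne p(0,y,y)$ for $y>0$.

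Letting $\gamma\to0$ shows that the standard construction for $p+\gamma th_*$ is monotone in neither ordering of the variables when $\gamma$ is small. Theorem 1 still applies to these models. ∎

The next theorem needs no invertibility, and so rules out Assumption 3 as stated.

**Theorem 3 (Three Risk Factors).** *There is a stochastically increasing model with $d=2$ for which no monotone transform, with $V$ uniform on $[0,1]^2$, is continuous on $[0,1]^3$ and everywhere differentiable in $v$.*

For $d=1$ the conditional quantile function of a stochastically increasing model is smooth and monotone, so three factors are needed.

The cascade formulas differentiate $\Psi$ only in $t$, which suggests weakening Assumption 3 accordingly. With more factors, regularity of that derivative also fails.

**Theorem 4 (Four and Five Risk Factors).**

*i) There is a stochastically increasing model with $d=3$ in which no monotone transform with absolutely continuous paths has a continuous version of its velocity field.*

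*ii) There is a stochastically increasing model with $d=4$ with the following property. If $\mathcal V$ is a compact metric space and $\Psi$ is a continuous monotone transform, then some path is not $C^1$. Moreover, $\partial_t\Psi$ cannot both exist everywhere and be bounded.*

**Remark 1.** These results limit the models to which cascade formulas based on monotone transforms apply. They do not say that the total cascade sensitivity fails to exist, and they do not exclude formulas in which $\partial_t\Psi$ changes sign.

## 5. Conclusion

Among smooth positive densities on a cube, Assumption 3 of PMT holds under any positive margin of stochastic monotonicity, and it can fail at margin zero. Theorems 1 and 2 give the exact worst-case order of the transition between these cases.

We have not treated unbounded copula densities. We also leave open whether a monotone transform with $C^1$ paths always exists at margin zero when only measurability in $v$ is required.

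## Appendix A. Proofs

The letters $C,c$ denote positive constants that do not depend on $\gamma$ or $n$.

### A.1. Proofs of Theorem 1 and Corollary 1

We seek a smooth field $J\ge0$, tangent to the faces of $Q$, with $\partial_tp+\operatorname{div}J=0$. We need two lemmas.

**Lemma 1 (Flows on a Grid).** *Let $a:\{0,\dots,n-1\}^d\to\mathbb R$ have sum zero, and a nonpositive sum over every upper set. Then $a$ is the net outflow of a flow on the edges $(i,i+\mathbf e_j)$ with values in $[0,n\|a\|_\infty]$.*

*Proof.* Let $N_j(E)$ count the edges in direction $j$ that leave a set $E$. By Gale (1957), a flow with values in $[0,M]$ and net outflow $a$ exists if $\sum_Ea\le M\sum_jN_j(E)$ for every $E$.

Sort $E$ in direction $j$ by pushing its points to the top of each line in that direction. This changes at most $nN_j(E)$ points and makes $N_j$ zero. It increases no other $N_{j'}$. Indeed, if a line and its upper neighbour contain $r$ and $r'$ points of $E$, the number of leaving edges between them is at least $(r-r')_+$ before sorting and equals it afterwards.

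Sorting in all directions gives an upper set $U$ with $\#(E\triangle U)\le n\sum_jN_j(E)$. Since $\sum_Ua\le0$, the claim follows. ∎

**Lemma 2 (Planar Potential).** *Let $f(t,x,y)$ be smooth on $[0,1]^3$ with $-f(t,\cdot)\succeq0$ for all $t$, and put $F=\int_0^x\int_0^yf$. There is a continuous $\psi$ on $[0,1]^3$ such that:*

*(a) $\psi$ is nondecreasing in $x$, and $F-\psi$ is nondecreasing in $y$;*

*(b) $\psi=0$ for $y\in\{0,1\}$, and $\psi=F$ for $x\in\{0,1\}$;*

*(c) for each $u\in K$ there is an affine $\ell_u$ with $|\nabla\ell_u|\le C$ and $|\psi(u')-\ell_u(u')|\le C|u'-u|^2$ on $[0,1]^3$.*

*Here $C$ depends only on an upper bound for $\|f\|_{C^2}$.*

*Proof. Part 1: Two extremal solutions.* A *staircase* is a path in $[0,1]^2$ made of finitely many segments that go right or down. Put $A_t(\Gamma)=\int_\Gamma F_y(t,\cdot)\,dy$. If $\Gamma$ runs from $(0,1)$ to $(1,0)$ and $D$ is the lower set beneath it, then $A_t(\Gamma)=-\int_Df\le0$. Equality holds for the two staircases along the boundary. Define
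$$\psi^-(t,x,y)=\sup_{\Gamma:(0,1)\to(x,y)}A_t(\Gamma),\qquad \psi^+(t,x,y)=-\sup_{\Gamma:(x,y)\to(1,0)}A_t(\Gamma).$$
Then $\psi^-\le\psi^+$, with equality when $(x,y)$ is on the boundary, where the common values are those in (b). Appending or prepending a segment shows that both functions satisfy (a).

The staircases from $(0,1)$ to $(x,y)$ are the images of those from $(0,1)$ to $(1,0)$ under $(\xi,\zeta)\mapsto(x\xi,\,y+(1-y)\zeta)$. For a fixed original staircase, the value of $A_t$ on its image is
$$(1-y)\int F_y\big(t,x\xi,y+(1-y)\zeta\big)\,d\zeta .$$
Since $\zeta$ has total variation one, this has $C^2$ norm at most $C$ in $(t,x,y)$. So $\psi^-$ is a supremum of functions bounded in $C^2$. In the same way, $\psi^+$ is an infimum of such functions.

*Part 2: A convex envelope.* Let
$$G=\Lambda\big(e^{t+x-y}+e^{2x-y}+e^{x-2y}\big).$$
The three exponents are linearly independent, increase in $x$ and decrease in $y$. Hence $G$, $G_x$ and $-G_y$ have Hessians at least $c\Lambda I$. Choose $\Lambda$ so large that $\psi^-+G$ is convex and $F_y+G_y$ is concave.

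Let $g$ be the convex envelope of $\psi^++G$ on the cube, which is continuous, and put $\psi=g-G$. Then $\psi^-\le\psi\le\psi^+$, which gives (b).

Fix an interior point $u$. By Carathéodory's theorem and compactness, it is a finite convex combination $u=\sum_i\lambda_iu_i$, with $\lambda_i>0$ and $g(u)=\sum_i\lambda_i(\psi^++G)(u_i)$. Let $\ell$ be an affine function supporting $g$ at $u$, and put $\phi=\ell-G$. Then $\phi\le\psi^+$, with equality at each $u_i$, and $\phi=\psi$ on the convex hull of the $u_i$.

We claim that $\phi_x(u_i)\ge0$. If $u_i$ is not on the face $x=0$, this holds because $\phi$ touches $\psi^+$ from below there and $\psi^+$ is nondecreasing in $x$. Otherwise, let $u^s=u_i+s(u-u_i)$ and let $\bar u^s$ be its projection on that face. Then
$$\phi(u^s)=\psi(u^s)\ge\psi^-(u^s)\ge\psi^-(\bar u^s)=\psi^+(\bar u^s)\ge\phi(\bar u^s),$$
and the claim follows as $s\downarrow0$. The same argument, with $F$ subtracted from all functions and with the face $y=1$, gives $(F-\phi)_y(u_i)\ge0$.

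Both $\phi_x$ and $(F-\phi)_y$ are concave by the choice of $G$, so both are nonnegative at $u$. The function $\psi$ is locally Lipschitz in the interior, and $\nabla\psi(u)=\nabla\phi(u)$ wherever it is differentiable. This proves (a).

*Part 3: Regularity.* Let $u\in K$. We have
$$c\Lambda\sum_i\lambda_i|u_i-u|^2\le\sum_i\lambda_iG(u_i)-G(u)\le2\|\psi^+\|_\infty .$$
So $\Lambda$ can also be chosen to ensure $\sum_i\lambda_i|u_i-u|^2\le\frac1{20}$. For each coordinate $r$ it follows that
$$s_r:=\sum_i\lambda_iu_{ir}(1-u_{ir})\ge\tfrac9{100}-\tfrac1{20}=\tfrac1{25}.$$
For $|h|\le\frac1{25}$, the points with coordinates $u_{ir}\pm h_ru_{ir}(1-u_{ir})/s_r$ lie in the cube and have barycentre $u\pm h$. Since $\psi^++G$ is an infimum of functions bounded in $C^2$, we obtain
$$g(u+h)+g(u-h)-2g(u)\le C|h|^2 .$$
Hence $0\le(g-\ell)(u+h)\le C|h|^2$. As $g$ is bounded and $u\in K$, the gradient of $\ell$ is bounded, and the estimate extends to the whole cube. Taylor expansion of $G$ now gives (c). ∎

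**Proof of Theorem 1.** For $d=1$, take $J=\int_y^1\partial_tp\ge0$ and go to Part 4. Otherwise put $\epsilon=\gamma/(2d)$ and $f=\epsilon h_*-\partial_tp$. By (2), $-f(t,\cdot)\succeq0$.

*Part 1: Bernstein polynomials.* Let $\beta_{n,l}(s)=\binom nls^l(1-s)^{n-l}$, and let $B_n$ be the Bernstein operator of degree $n$ in each of the $1+d$ variables. Put
$$F(t,y)=\int_{[0,y]}f(t,\cdot),\qquad f_n=\partial_{y_1}\cdots\partial_{y_d}B_nF .$$
Then $\int_Qf_n(t,\cdot)=0$. For a multi-index $r$ with entries at most $n$, the finite-difference formula for derivatives of $B_n$ reads
$$\partial^rB_nF(u)=\prod_i\frac{n!}{(n-r_i)!\,n^{r_i}}\ \mathbb E\big[\partial^rF(\xi)\big].$$
Here $n\xi_i$ is the sum of a Binomial$(n-r_i,u_i)$ variable and $r_i$ standard uniforms, all independent. The prefactor is at most one, and equals one for $r=(0,1,\dots,1)$. For this $r$, both $\mathbb E\xi-u$ and $\mathbb E|\xi-u|^2$ are $O(1/n)$. Therefore
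$$\|f_n-f\|_\infty\le C\|f\|_{C^2}/n,\qquad\|f_n\|_{C^k}\le\|f\|_{C^k}. \tag{3}$$

Next, the binomial theorem gives
$$\sum_l\frac{\beta_{n,l}(s+h)\,\beta_{n,l}(s+h')}{\beta_{n,l}(s)}=\Big(1+\frac{hh'}{s(1-s)}\Big)^n .$$
Differentiating $j$ times in both $h$ and $h'$ at zero shows that $\sum_l(\beta^{(j)}_{n,l})^2/\beta_{n,l}\le Cn^j$ on $[\frac1{10},\frac9{10}]$. Let $(\beta_l)$ be any tensor Bernstein basis with degrees at most $n$. By the Cauchy–Schwarz inequality,
$$\Big|\partial^r\sum_lc_l\beta_l(u)\Big|\le Cn^{|r|/2}\Big(\sum_lc_l^2\beta_l(u)\Big)^{1/2},\qquad u\in K. \tag{4}$$

*Part 2: A nonnegative polynomial field.* We construct $J^n\ge0$, tangent to the faces, with
$$\operatorname{div}J^n=f_n,\qquad\|J^n\|_{C^k(K)}\le Cn^{e(d,k)}. \tag{5}$$
Let $a(l,i)$ be the mean of $f(l/n,\cdot)$ over the cell $(i+Q)/n$. Then
$$f_n=\sum_{l,i}a(l,i)\,\beta_{n,l}(t)\prod_j\beta_{n-1,i_j}(y_j).$$
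For each $l$, Lemma 1 applied to $a(l,\cdot)$ gives flows $w_j(l,i)$ on the edges $(i,i+\mathbf e_j)$. Summing over these edges, define
$$J^n_j=\frac1n\sum_{l,i}w_j(l,i)\,\beta_{n,l}(t)\,\beta_{n,i_j+1}(y_j)\prod_{j'\ne j}\beta_{n-1,i_{j'}}(y_{j'}).$$
Then $0\le J_j^n\le\|f\|_\infty$, and $J_j^n=0$ for $y_j\in\{0,1\}$. The identity $\beta_{n,i+1}'=n(\beta_{n-1,i}-\beta_{n-1,i+1})$ gives $\operatorname{div}J^n=f_n$. By (4), $\|J^n\|_{C^k(K)}\le Cn^{k/2}$. This construction works for all $d$, and proves (5) for $d\ge3$.

For $d=2$, take $\psi$ from Lemma 2 and use instead
$$J^n=\big(\partial_yB_n(F-\psi),\ \partial_xB_n\psi\big).$$
This field has divergence $f_n$. It is nonnegative by (a) and tangent to the faces by (b). The operator $B_n$ fixes affine functions. Applying (4) to $B_n(\psi-\ell_u)$, with (c) and the fourth binomial moment, gives $|\partial^rB_n\psi(u)|\le C(1+n^{|r|/2-1})$ on $K$ for $1\le|r|\le k+1$. This proves (5).

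*Part 3: Correcting the divergence.* Let $E_j$ be the integral of $f-f_n$ over $y_{j+1},\dots,y_d$, so that $E_0=0$ and $E_d=f-f_n$. Let $R_j$ be the integral of $E_j-E_{j-1}$ in its $j$-th spatial variable from $0$ to $y_j$. Then $\operatorname{div}R=f-f_n$, and $R_j$ vanishes for $y_j\in\{0,1\}$. With (3), this gives
$$|R_j|\le4\|f-f_n\|_\infty\,y_j(1-y_j),\qquad\|R\|_{C^k}\le C.$$
By (3) we can choose $n\le C/\gamma$, independently of $k$, such that $4\|f-f_n\|_\infty\le\epsilon$. Then
$$J_j:=J^n_j+R_j+\epsilon\,y_j(1-y_j)\ge0$$
defines a field tangent to the faces, with $\operatorname{div}J=f-\epsilon h_*=-\partial_tp$.

*Part 4: The transform.* The field $b=J/p$ is smooth, nonnegative and tangent to the faces, and it obeys the required bound. Its flow $S_t$ consists of diffeomorphisms of $Q$. By the continuity equation, $p(t,S_t)\det DS_t$ does not depend on $t$, so $S_t$ carries $p(0,\cdot)$ to $p(t,\cdot)$, as in Moser (1965). Let $S^0$ be the smooth triangular diffeomorphism that carries the uniform law to $p(0,\cdot)$, and set $\Psi(t,v)=S_t(S^0(v))$. ∎

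**Proof of Corollary 1.** Apply Parts 1–4 above to $p^\gamma=p+\gamma th_*$, using the grid construction in every dimension. It gives $0\le J_j\le\|\partial_tp^\gamma\|_\infty+\gamma$. The paths are therefore uniformly Lipschitz, and their laws have a weak limit point as $\gamma\to0$. This limit has marginals $p(t,\cdot)$. It is carried by the compact set $\mathcal V$ of nondecreasing paths with the stated Lipschitz constant. Put $\Psi(t,v)=v(t)$. ∎

### A.2. Two Building Blocks

From now on we rescale $Q$ to $[-5,5]^d$, which changes norms only by constants. The uniform density becomes $\rho=10^{-d}$, and $K$ becomes $[\frac1{10},\frac9{10}]\times[-4,4]^d$. We keep the name $h_*$ for the rescaled signed density, so $\|h_*\|_{L^1}\le d$. The constant $\lambda>0$ is fixed and small enough that all densities below lie in $[\rho/2,2\rho]$.

Fix a smooth $a\ge0$ supported in $(-2,2)$ with $a=1$ on $[-1,1]$, and put $A(s)=\int_s^\infty a$. Let $\mu$ and $\nu$ be smooth probability densities supported in $(2,3)$ and $(\frac12,1)$, respectively. Define
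$$H(y,z)=\mu(y)a(z)A(z)+a(y)A(y)\mu(z)-a(y)a(z).$$
This is the change in the density $a(y)a(z)$ when the larger coordinate is replaced by a draw from $\mu$. Precisely,
$$\begin{aligned}\int\varphi H={}&\iint_{y>z}a(y)a(z)\int\big(\varphi(s,z)-\varphi(y,z)\big)\mu(s)\,ds\,dy\,dz\\&+\iint_{z>y}a(y)a(z)\int\big(\varphi(y,s)-\varphi(y,z)\big)\mu(s)\,ds\,dy\,dz .\end{aligned}\tag{6}$$
Consequently, for every locally bounded Borel function $\tau$,
$$H\succeq0,\qquad\int\tau(\min(y,z))\,H=0,\qquad H=-1\text{ on }[-1,1]^2. \tag{7}$$

For $0\le\sigma\le\frac14$ and $0\le m\le\sigma^2$, define
$$P_m(y,z)=H(y,z)-\mu(y)\big[(z^2a(z))'+m\,\nu(z)\big],$$
$$h_{\sigma,m}(x,y,z)=\mu(-x)\,P_m(y,z)-\mu(x)\,P_m(5\sigma-y,\,3\sigma-z).$$
The function $h_{\sigma,m}$ is supported in $(-4,4)^3$. It is jointly smooth in $(\sigma,m,x,y,z)$, including at $\sigma=0$.

Fix a smooth $\chi(x)$ that equals $0$ for $x\le-1$ and $1$ for $x\ge1$, with $\chi'>0$ in between. Put $R_\sigma=[0,5\sigma]\times[0,3\sigma]$ and
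$$\varphi_\sigma=\chi(x)\,\mathbf 1_{\{y>5\sigma\text{ or }z>3\sigma\}}-(1-\chi(x))\,\mathbf 1_{\{y<0\text{ or }z<0\}}.$$

**Lemma 3 (Bottleneck).** *We have*
$$h_{\sigma,m}\succeq0,\qquad\int\chi\,h_{\sigma,m}=m,\qquad\int\varphi_\sigma h_{\sigma,m}=0. \tag{8}$$
*Moreover, every nondecreasing path $Y_u=(x_u,y_u,z_u)$, $u\in[s,t]$, satisfies*
$$\big(\chi(x_t)-\chi(x_s)\big)\,\mathbf 1_{\{(y_u,z_u)\notin R_\sigma\text{ for some }u\}}\le\varphi_\sigma(Y_t)-\varphi_\sigma(Y_s). \tag{9}$$

*Proof.* For the first claim we may assume $\sigma>0$, by continuity. Let $\eta$ be the uniform density on $[2\sigma,3\sigma]\times[\sigma,2\sigma]$, and let $\zeta$ be its $z$-marginal. Put $N(z)=z^2a(z)-m\int_{-\infty}^z(\zeta-\nu)$. Then
$$P_m+m\eta=\big[H+m\eta-m\,\mu(y)\zeta(z)\big]-\mu(y)N'(z).$$
The bracket satisfies (6) with the weight in the first integral replaced by $a(y)a(z)-m\eta\ge0$. So the bracket is $\succeq0$.

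The integral in $N$ vanishes outside $[\sigma,1]$. On that interval it is at most one, while $z^2a(z)\ge\sigma^2\ge m$. Thus $N$ is nonnegative, Lipschitz and compactly supported, and integration by parts gives $-\mu(y)N'(z)\succeq0$. Hence $P_m+m\eta\succeq0$.

The reflection $(y,z)\mapsto(5\sigma-y,3\sigma-z)$ preserves $\eta$, so
$$\begin{aligned}h_{\sigma,m}={}&\mu(-x)\,(P_m+m\eta)(y,z)-\mu(x)\,(P_m+m\eta)(5\sigma-y,3\sigma-z)\\&+m\,\eta(y,z)\big(\mu(x)-\mu(-x)\big).\end{aligned}$$
The first term is $\succeq0$. So is the second, with its sign, because the reflection reverses the order. The third moves mass upwards in $x$. Thus $h_{\sigma,m}\succeq0$.

The two identities in (8) follow from $\int P_m=-m$ and $\int_{\{\min(y,z)<0\}}P_m=0$. The latter uses (7) and $\int_{-\infty}^0(z^2a)'=0$.

Finally, both summands of $\varphi_\sigma$, with their signs, are nondecreasing. If $(y_u,z_u)\notin R_\sigma$ for some $u$, then the first indicator equals one at time $t$ or the second equals one at time $s$. The corresponding summand then increases by at least $\chi(x_t)-\chi(x_s)$. ∎

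### A.3. Proof of Theorem 2

We take $p^\gamma=\rho+t(\lambda h+\gamma h_*)$, where $h\succeq0$ is specified below and is bounded in every $C^l$ uniformly in $\gamma$. By (2), this model has margin $\gamma$, and i) holds. Consider a monotone transform with $M:=\|b\|_{C^k(K)}<\infty$.

*Part 1: $d=2$.* Take $h=H$ and put $J=\int_{1/4}^{3/4}pb\,dt\ge0$. On $[-4,4]^2$ its $C^k$ norm is at most $CM$.

For $0<r\le1$, let $B=[-r,r]^2$ and let $\varphi$ be $\min(y,z)$ truncated to $[-r,r]$. Apply (1) to mollifications of $\varphi$. Fatou's lemma and (7) give
$$\int_{B\cap\{y<z\}}J_1+\int_{B\cap\{z<y\}}J_2\le\frac12\int\varphi\,(\lambda H+\gamma h_*)\le\gamma r.$$
On $B$, each $J_i$ is within $CMr^k$ of a polynomial of degree less than $k$. By equivalence of norms and scaling, the maximum modulus of such a polynomial on $B$ is at most $C$ times its mean modulus on either triangle. Therefore
$$\sup_B|J|\le C\big(\gamma/r+Mr^k\big).$$
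On the other hand, (1) and (7) give $\operatorname{div}J\ge\lambda/4$ on $B$ for small $\gamma$. By the divergence theorem, $\sup_B|J|\ge\lambda r/8$. Taking $r=\Lambda\sqrt\gamma$, with $\Lambda$ a large constant, yields $M\ge c\gamma^{-(k-1)/2}$.

*Part 2: $d\ge3$.* Write the coordinates as $(x,y,z,w)$, with $w\in[-5,5]^{d-3}$. Take $h=h_{\sigma,\sigma^2}(x,y,z)$ and $\sigma^2=\Lambda\gamma$. The constants $C$ below do not depend on $\Lambda$.

Let $0\le\omega\le1$ be smooth and supported in $(-4,4)^{d-3}$, with integral one. For $d=3$, omit $w$ and $\omega$. Define
$$j(y,z)=\int_{1/4}^{3/4}\!\iint\chi'(x)\,\omega(w)\,p\,b_1\,dx\,dw\,dt\ \ge0 .$$
By the definition of $b$, followed by (9) and (8),
$$\int_{R_\sigma^c}j\le\mathbb E\int_{1/4}^{3/4}\chi'(x_t)\,\dot x_t\,\mathbf 1_{\{(y_t,z_t)\notin R_\sigma\}}\,dt\le\mathbb E\big[\varphi_\sigma(Y_{3/4})-\varphi_\sigma(Y_{1/4})\big]\le C\gamma .$$
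Since $\int h\,dx\,dy\,dz=0$, each coordinate of $w_t$ has expected increase at most $C\gamma$. Applying (1) to $\chi\omega$ and using (8) therefore gives $\int j\ge\lambda\sigma^2/2-C\gamma$.

Let $\Delta$ be the forward difference in $y$ with step $6\sigma$. The translates of $R_\sigma$ by $0,6\sigma,\dots,6k\sigma$ in $y$ are disjoint, and they lie in $[-4,4]^2$ for small $\gamma$. If $\Lambda$ is large, then
$$\Big|\int_{R_\sigma}\Delta^kj\Big|\ge\int_{R_\sigma}j-2^k\int_{R_\sigma^c}j\ge\frac{\lambda\sigma^2}2-C\gamma\ge\frac{\lambda\sigma^2}4 .$$
The left-hand side is at most $15\sigma^2(6\sigma)^kCM$. Hence $M\ge c\gamma^{-k/2}$. ∎

### A.4. Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Let $(c_n)_{n\ge1}$ be dense in $[-1,1]^2$. Let $\Theta_n$ be smooth and nondecreasing, equal to $0$ for $t\le2^{-n}$ and to $1$ for $t\ge2^{1-n}$. If the numbers $\lambda_n>0$ are small enough, then
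$$p(t,\cdot)=\rho+\sum_n\lambda_n\Theta_n(t)\,H(\cdot-c_n)$$
converges in every $C^l$ and is a stochastically increasing model. Suppose that $\Psi$ is a transform of the kind in the statement.

A differentiable planar map sends null sets to null sets (Rudin 1987, Lemma 7.25). So the image of the boundary of $[0,1]^2$ under $\Psi(0,\cdot)$ is compact and null, and it misses some closed disc in $[-1,1]^2$. By uniform continuity, its image under $\Psi(t,\cdot)$ misses that disc for all small $t$. Choose a large $n$ with $c_n$ in the disc, and put
$$G=\Psi(2^{-n},\cdot)-c_n,\qquad\tilde G=\Psi(2^{1-n},\cdot)-c_n .$$
Neither map vanishes on the boundary, and $G\le\tilde G$. By (7), $\min(G_1,G_2)$ and $\min(\tilde G_1,\tilde G_2)$ have the same mean. Being ordered and continuous, they are equal everywhere.

At a zero $v$ of $G$, the matrix $DG(v)$ is invertible. Otherwise $G$ would map the disc of radius $r$ about $v$ into a set of area $o(r^2)$, whereas $G(V)$ has a bounded density. The zeros are thus isolated, and finite in number. For small $r$, the set $\{|G|\le r\}$ lies near the zeros, and its part near $v$ has area $(1+o(1))\pi r^2/|\det DG(v)|$. Hence
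$$p(2^{-n},c_n)=\sum_{v:\,G(v)=0}|\det DG(v)|^{-1}. \tag{10}$$
The same formula with $\tilde G$ gives $p(2^{1-n},c_n)$.

If $\tilde G(v)=0$, then $G(v)\le0$ has minimum coordinate zero, so $G(v)=0$. Conversely, let $G(v)=0$. The directions $\xi$ with $DG_1(v)\xi<DG_2(v)\xi$ form an open half-plane. At $v+r\xi$, for small $r>0$, we have $G_1<G_2\le\tilde G_2$, so equality of the minima forces $\tilde G_1=G_1$. Thus $\tilde G_1(v)=0$ and $D\tilde G_1(v)=DG_1(v)$. The same holds for the second coordinate.

The two maps therefore have the same zeros and the same derivatives there. By (10), $p(2^{1-n},c_n)=p(2^{-n},c_n)$. But the difference of these values is $\lambda_nH(0,0)=-\lambda_n$, a contradiction. ∎

**Proof of Theorem 4.** *Part i).* Choose a smooth $\sigma:[0,1]\to[0,\frac14]$ that vanishes on $[0,\frac12]$ and equals constants $\sigma_n>0$ on nondegenerate intervals $I_n$ converging to $\frac12$. By Lemma 3,
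$$p(t,\cdot)=\rho+\lambda\int_0^th_{\sigma(s),\sigma(s)^2}\,ds$$
is a stochastically increasing model.

Let $b$ be the velocity field of a monotone transform. By (1) and (8), $\int_{I_n}\int\chi'b_1p=\lambda\sigma_n^2|I_n|$. By (8) and (9), the integrand vanishes almost everywhere outside $\{(y,z)\in R_{\sigma_n}\}$. Since $|R_{\sigma_n}|=15\sigma_n^2$ and $p\le2\rho$, the essential supremum of $b_1$ on $I_n\times[-1,1]\times R_{\sigma_n}$ is at least $\lambda/(30\rho)$.

For $t\le\frac12$, (1) and (8) give $\chi'b_1=0$ almost everywhere. A continuous version of $b_1$ would thus vanish on the segment $\{\frac12\}\times[-1,1]\times\{(0,0)\}$. The sets above converge to this segment, which is a contradiction.

*Part ii).* Let $E_0\subset[0,\frac12]$ be compact and nowhere dense with positive measure, and put $E=E_0\cup[\frac34,1]$. For $w>0$ define
$$\sigma(w)=\tfrac14e^{-1/w},\qquad\theta(t,w)=\int\mathbf 1_E(t-ws)\,\nu(s)\,ds,\qquad m(t,w)=\sigma(w)^2\,\theta(t,w).$$
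Put $\sigma=m=0$ for $w\le0$. Each derivative of $\theta$ grows at most polynomially in $1/w$, so $\sigma$ and $m$ are smooth. By Lemma 3, applied for each $w$,
$$p(t,x,y,z,w)=\rho+\lambda\int_0^th_{\sigma(w),m(s,w)}(x,y,z)\,ds$$
is a stochastically increasing model.

Let $\Psi(t,V)=(x_t,y_t,z_t,w_t)$ be a continuous monotone transform. The law of $w_t$ does not depend on $t$, so $w_t\equiv w_0$ almost surely. Apply (9) on $[0,1]$ with $\sigma=\sigma(w_0)$. Its right-hand side has mean zero by (8). Hence, almost surely, $\chi(x_t)$ is constant unless $(y_0,z_0)\in R_{\sigma(w_0)}$.

Let $A_n=\{0<w_0<1/n,\ (y_0,z_0)\in R_{\sigma(w_0)}\}$. Then $\mathbb P(A_n)=150\rho\int_0^{1/n}\sigma(w)^2\,dw$. By the preceding observation and (8),
$$\mathbb E\big[(\chi(x_t)-\chi(x_0))\mathbf 1_{A_n}\big]=\lambda\int_0^{1/n}\sigma(w)^2\int_0^t\theta(s,w)\,ds\,dw .$$
The inner integral tends to $|E\cap[0,t]|$ as $w\downarrow0$. Since $\mathcal V$ is compact, the conditional laws of $V$ given $A_n$ have a weak limit point $\pi$. By continuity of $\Psi$, for every $t$,
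$$\int\Big(\chi\big(\Psi^{(1)}(t,v)\big)-\chi\big(\Psi^{(1)}(0,v)\big)\Big)\,\pi(dv)=\frac{\lambda}{150\rho}\,\big|E\cap[0,t]\big|. \tag{11}$$

The integrand is nondecreasing in $t$. For $\pi$-almost every $v$, it is therefore constant on each of the countably many components of $(0,\frac12)\setminus E_0$. With positive $\pi$-probability it is not constant on $[0,\frac12]$. Such a function is not $C^1$, because its derivative vanishes on a dense set. So some path is not $C^1$.

Finally, if $\partial_t\Psi$ existed everywhere and were bounded, dominated convergence would make the left-hand side of (11) differentiable. The right-hand side has a corner at $t=\frac34$. ∎
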